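\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\zbar}{\overline{\mathbf{z}}_n}
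\newcommand{\eps}{\varepsilon}

\title{An Elementary Consistency Proof\\ for the Mean Embedding Power Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the main theorem of \citet{Jit16}, a uniform finite-sample bound on the error of the criterion used to learn the kernel and the test locations of a two-sample test. The theorem is recovered with its original constants, for every sample size, confidence level and regularization parameter. We express the criterion through the means and standard deviations of one-dimensional projections, and show that it is enough to estimate these to accuracy $n^{-1/3}$. One symmetrization and Sauer's lemma provide this accuracy, so that chaining, the uniform entropy bound for VC classes and McDiarmid's inequality are not needed. The argument uses only one of the three VC assumptions of the theorem, and improves its rate from $n^{-1/4}$ to $\sqrt{\log n/n}$.
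\end{abstract}

\section{Introduction}

We consider the question of why features learned from a finite sample can be trusted to distinguish two distributions. The mean embedding (ME) test of \citet{Chw15} compares the expectations of a kernel at $J$ locations by a Hotelling statistic. \citet{Jit16} choose the kernel and the locations by maximizing a regularized version of this statistic on training data, and their Theorem~2 shows that the empirical objective is close to its population value for all candidates at once. The same tuning principle was later used for independence tests \citep{Jit17} and for $\ell_1$ versions of the ME test \citep{Sce19}. Uniform bounds for related objectives were obtained by \citet{Liu20} and \citet{Lem26}. These require kernels that are Lipschitz in their parameters, which the ME theorem does not assume.

The original proof, which is the only one we know of, perturbs the inverse covariance matrix and expands the sample covariance, arriving at five empirical processes over three function classes. Each process must then be bounded at the exact rate $n^{-1/2}$, with no logarithmic factor. This is done with McDiarmid's inequality, symmetrization, Dudley's entropy integral, and the covering bound of \citet[Theorem~2.6.7]{Vaa96}, which in turn rests on the packing theorem of \citet{Hau95}.

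Our main observation is that the exact rate is unnecessary if one works with \emph{standard deviations}. Consider a regularized inverse variance $1/(\hat s^2+g)$. An error $\eps$ in the variance can inflate it by a factor $1+\eps/g$, whereas an error $\eps$ in the standard deviation inflates it by at most $1+\eps^2/g$. Accounting also for the mean, and for errors of the opposite sign, leads to a term $\eps^{3/2}/g$. The theorem allows a term $n^{-1/2}/g$, so $\eps\approx n^{-1/3}$ suffices. A union bound over a single finite cover does better than this. The results are stated in Sec.\,\ref{sec:main} and proved in full in Sec.\,\ref{sec:proof_thm} and Sec.\,\ref{sec:proof_prop}. Beyond elementary inequalities, the only external result is Sauer's lemma.

The individual tools are known. Writing Hotelling's statistic as a maximum over projections goes back to \citet{Roy53}, and the double sample to \citet{Vap71}. Covering a VC-subgraph class by rounding is standard \citep[Theorem~12.2]{Ant99}, as is linearizing a square with a Gaussian vector \citep[e.g.][]{Hsu12}. Closest to our probabilistic step are \citet{Mau09}, who show that the sample standard deviation concentrates at a rate independent of the variance, and combine this with a double sample and sup-norm covers. They rely on an inequality for self-bounding functions, where we use a direct computation. Also close is \citet{Por26}, who derives relative deviation bounds for VC-subgraph classes from Jensen's inequality and symmetrization, without entropy integrals.

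\section{ME test and its projections\label{sec:me}}

This section fixes the setting. Let $P,Q$ be distributions on a measurable set $\X\subseteq\R^d$, and let $(\bx_i,\by_i)_{i=1}^n$, $n\ge2$, be i.i.d.\ from $P\times Q$. A kernel $k$ is chosen from a family $\K$, and a set of locations $\V=\{\bv_j\}_{j=1}^J\subseteq\X$ from a collection $\mathbb{V}$.

\textbf{Power criterion} \,Put $\bz(\bx,\by):=(k(\bx,\bv_j)-k(\by,\bv_j))_{j=1}^J$. Write $\bmu,\bSigma$ for its mean and covariance, and $\zbar,\bS_n$ for the sample mean and the unbiased sample covariance of the $\bz(\bx_i,\by_i)$. For $\gamma_n>0$, the population and empirical criteria are
\[
\rho:=\bmu^\top\bSigma^{-1}\bmu,\qquad
\hat\rho_n:=\zbar^\top(\bS_n+\gamma_nI)^{-1}\zbar .
\]

\textbf{Assumptions} \,With $k$ ranging over $\K$ and $\bv,\bv'$ over $\X$, define
\[
\F_1:=\{\bx\mapsto k(\bx,\bv)\},\quad
\F_2:=\{\bx\mapsto k(\bx,\bv)k(\bx,\bv')\},\quad
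\F_3:=\{(\bx,\by)\mapsto k(\bx,\bv)k(\by,\bv')\}.
\]
The index $VC(\F)$ is the least integer $i$ such that the subgraphs $\{(\bx,t):t<f(\bx)\}$, $f\in\F$, shatter no set of size $i$. The hypotheses of \citet{Jit16} are as follows.
\begin{enumerate}
\item[(A1)] Every $k\in\K$ is measurable and satisfies $|k|\le B$.
\item[(A2)] $\tilde c:=\sup_{\V,k}\|\bSigma^{-1}\|_F<\infty$.
\item[(A3)] Each $\F_j$ has finite VC index, and is parameterized, continuously at every point of its domain, by a separable metric space.
\end{enumerate}
Separability is the convention of their appendix, and serves only to make suprema measurable.

\textbf{Projections} \,Set $R:=2B\sqrt J$, so that $\|\bz\|_2\le R$, and $g:=\gamma_n/R^2$. Let
\[
\G:=\{\bu^\top\bz/R\mid \|\bu\|_2=1,\ k\in\K,\ \V\in\mathbb{V}\},
\]
a class of functions from $\X^2$ to $[-1,1]$. For $f\in\G$, denote by $m,s$ its mean and standard deviation, and by $\hat m,\hat s$ their sample versions, with denominator $n-1$ in $\hat s^2$. For positive definite $\mathbf{A}$, the Cauchy--Schwarz inequality gives $\ba^\top\mathbf{A}^{-1}\ba=\max_{\|\bu\|_2=1}(\bu^\top\ba)^2/\bu^\top\mathbf{A}\bu$. Hence, for each $k$ and $\V$,
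\begin{equation}
\rho=\max_{\|\bu\|_2=1}\frac{m^2}{s^2},\qquad
\hat\rho_n=\max_{\|\bu\|_2=1}\frac{\hat m^2}{\hat s^2+g}.\label{eq:rayleigh}
\end{equation}

\section{Uniform bound on projections, consistency of the criterion\label{sec:main}}

We first state the only probabilistic estimate that is needed. Throughout, $D:=VC(\F_1)-1$, $\delta\in(0,1)$ and $L:=\log(5/\delta)$. The expression $D\log(9n/D)$ is read as $0$ when $D=0$.

\begin{prop}[Means and standard deviations of projections]\label{prop:dev}
Assume (A1), (A2), and (A3) for $\F_1$. If $n\ge D$, then with probability at least $1-\delta$,
\[
\sup_{f\in\G}\left[(\hat m-m)^2+(\hat s-s)^2\right]\le\eps_n^2:=\frac{20}{n-1}\left(3JD\log\frac{9n}{D}+L\right).
\]
\end{prop}

\begin{proof}[Proof (sketch)]
Jensen's inequality replaces $(m,s)$ by its estimate from a second sample. When the two samples are randomly swapped, the distance between the two estimates is bounded by the norm of a Rademacher sum in $\R^2$. Sauer's lemma counts the functions that have to be considered. The full argument is in Sec.\,\ref{sec:proof_prop}.
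\end{proof}

The consistency theorem follows from Proposition~\ref{prop:dev} by a deterministic inequality between real numbers.

\begin{thm}[Consistency of the ME criterion; \citealp{Jit16}, Theorem~2]\label{thm:main}
Assume (A1)--(A3). Put $\overline c_1:=4B^2J\sqrt J\tilde c$, $\overline c_2:=4B\sqrt J\tilde c$, $\overline c_3:=4B^2J\tilde c^2$, and
\[
T_{\F_j}:=\frac{16\sqrt2B^{\zeta_j}}{\sqrt n}\left(2\sqrt{\log\left[C_jVC(\F_j)(16e)^{VC(\F_j)}\right]}+\frac{\sqrt{2\pi[VC(\F_j)-1]}}{2}\right)+B^{\zeta_j}\sqrt{\frac{2L}{n}},
\]
where $\zeta_1=1$, $\zeta_2=\zeta_3=2$, and the $C_j$ are the universal constants of \citet[Theorem~2.6.7]{Vaa96}. With probability at least $1-\delta$,
\begin{equation}\label{eq:original}
\begin{split}
\sup_{\V,k}|\hat\rho_n-\rho|\le{}&2T_{\F_1}\left(\frac{2}{\gamma_n}\overline c_1BJ\frac{2n-1}{n-1}+\overline c_2\sqrt J\right)+\frac{2}{\gamma_n}\overline c_1J(T_{\F_2}+T_{\F_3})\\
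&+\frac{8}{\gamma_n}\frac{\overline c_1B^2J}{n-1}+\overline c_3\gamma_n .
\end{split}
\end{equation}
\end{thm}

\begin{proof}[Proof (sketch)]
We compare the two ratios in \eqref{eq:rayleigh} direction by direction, and obtain the smaller bound
\begin{equation}
\sup_{\V,k}|\hat\rho_n-\rho|\le\kappa^2g+\frac{\kappa\tau}{g},\qquad
\kappa:=R^2\tilde c,\quad \tau:=\sqrt{\frac{J(3200D+18L)}{n}}.\label{eq:target}
\end{equation}
This is trivial if $\kappa\tau\ge1$. Otherwise it requires only $\eps_n\le\tau^{2/3}$, which leaves room for the logarithm in $\eps_n$. The full argument is in Sec.\,\ref{sec:proof_thm}.
\end{proof}

Neither \eqref{eq:target} nor its proof involves $\F_2$, $\F_3$ or the constants $C_j$. To treat a new kernel family, one therefore has a single VC index to compute. The proof also shows that the rate $n^{-1/4}$, obtained by optimizing \eqref{eq:original} over $\gamma_n$, can be improved. If $n\ge D$ and $\eps_n\sqrt\kappa\le1/2$, then on the event of Proposition~\ref{prop:dev},
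\begin{equation}
\sup_{\V,k}|\hat\rho_n-\rho|\le\overline c_3\gamma_n+8\kappa^{3/2}\eps_n\label{eq:fast}
\end{equation}
(see Sec.\,\ref{sec:fast}). The error is thus $\mathcal{O}_p(\sqrt{\log n/n})$ for any choice $\gamma_n=\mathcal{O}(n^{-1/2})$.

\newpage
\appendix
\begin{center}
{\Large Supplementary Material}
\end{center}

\section{Proof of theorem \ref{thm:main}\label{sec:proof_thm}}

\subsection{Bound in terms of $\hat m$ and $\hat s$}

Since $\bx$ and $\by$ are independent, each coordinate of $\bz$ has variance at most $2B^2$, so $\mathrm{tr}(\bSigma)\le R^2/2$. By (A2), each of the $J$ eigenvalues of $\bSigma$ is at least $1/\tilde c$. Together with $|f|\le1$, this gives, for all $f\in\G$,
\begin{equation}
\kappa\ge2J,\qquad 1/\kappa\le s^2\le1/2,\qquad m^2+s^2\le1,\qquad|\hat m|\le1.\label{eq:ranges}
\end{equation}

\begin{lem}[Stability of a regularized ratio]\label{lem:ratio}
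Let $f\in\G$ and $\eps\in[0,1]$. If $(\hat m-m)^2+(\hat s-s)^2\le\eps^2$, then
\[
\Delta:=\frac{\hat m^2}{\hat s^2+g}-\frac{m^2}{s^2}\qquad\text{satisfies}\qquad|\Delta|\le\frac{g}{s^4}+\frac{\eps^{3/2}}{gs^2}.
\]
\end{lem}

\begin{proof}
\textbf{Upper bound:} By Cauchy--Schwarz, $s^2\le(\hat s^2+g)\left(1+(s-\hat s)^2/g\right)$. Therefore
\[
s^2\Delta\le\hat m^2-m^2+\frac{(s-\hat s)^2}{g}\le2|\hat m-m|+\frac{(s-\hat s)^2}{g}\le g+\frac{\eps^2}{g},
\]
which suffices because $s,\eps\le1$.

\textbf{Lower bound:} Put $r:=\sqrt{s^2+g}$, $\hat r:=\sqrt{\hat s^2+g}$, $t:=|m|/r$ and $\hat t:=|\hat m|/\hat r$. Note that $|\hat r-r|\le|\hat s-s|$. If $\hat t\le t$, Cauchy--Schwarz and \eqref{eq:ranges} give
\[
r(t-\hat t)=|m|-|\hat m|+\hat t(\hat r-r)\le\eps\sqrt{1+t^2}\le\eps/s,
\]
so $t^2-\hat t^2\le2t(t-\hat t)\le2\eps/(sr^2)$. If $\hat t>t$, this bound on $t^2-\hat t^2$ is trivial. Adding $m^2/s^2-t^2\le g/(s^2r^2)$, we get
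\begin{equation}
-\Delta\le\frac{g+2\eps s}{s^2r^2}.\label{eq:lower}
\end{equation}
The AM--GM inequality, with the second summand split into two halves, shows that $g^2/s^2+\eps^{3/2}s^2/g\ge3\eps(s^2/4)^{1/3}\ge2\eps s$; the last step uses $s\le1/\sqrt2<27/32$. The numerator in \eqref{eq:lower} is thus at most $g+g^2/s^2+\eps^{3/2}s^2/g\le r^2(g/s^2+\eps^{3/2}/g)$.
\end{proof}

\subsection{Combining the bounds}

It is enough to prove \eqref{eq:target}. Indeed, $\overline c_3\gamma_n=\kappa^2g$ and $\overline c_1=\kappa\sqrt J$. Dropping nonnegative terms, including all those containing a $C_j$, the first two summands of \eqref{eq:original} total at least
\[
\frac{\kappa\sqrt J}{g}\left(\frac{2T_{\F_1}}{B}+\frac{T_{\F_2}+T_{\F_3}}{2B^2}\right)
\ge\frac{\kappa\sqrt J}{g}\left(32\sqrt{\frac{\pi D}{n}}+3\sqrt{\frac{2L}{n}}\right)\ge\frac{\kappa\tau}{g}.
\]

By \eqref{eq:rayleigh} and \eqref{eq:ranges}, we always have $0\le\hat\rho_n\le1/g$ and $0\le\rho\le\kappa\le\kappa^2g+1/g$. This proves \eqref{eq:target} when $\kappa\tau\ge1$.

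Suppose now that $\kappa\tau<1$, so that $w:=1/(2\tau)\ge J\ge1$. Then $n\ge4(3200D+18L)\ge\max(D,101)$. In particular Proposition~\ref{prop:dev} applies, and $20/(n-1)\le20.2/n$. We have $L/n\le\tau^2/18$ and $D/n\le\tau^2/(3200J)$, and $y\log(9/y)$ increases on $[0,1]$. As $9\cdot3200J/\tau^2\le115200\,w^3$, it follows that
\[
\frac{\eps_n^2}{\tau^2}\le\frac{20.2}{18}+\frac{60.6}{3200}\log(115200\,w^3)\le1.4+0.06\log w\le2^{2/3}\left(1+\tfrac23\log w\right)\le(2w)^{2/3}.
\]
That is, $\eps_n\le\tau^{2/3}\le1$. On the event of Proposition~\ref{prop:dev}, Lemma~\ref{lem:ratio} with $\eps=\tau^{2/3}$ and $s^2\ge1/\kappa$ gives $|\Delta|\le\kappa^2g+\kappa\tau/g$ for every $f\in\G$. By \eqref{eq:rayleigh}, this implies \eqref{eq:target}. \qed

\section{Proof of proposition \ref{prop:dev}\label{sec:proof_prop}}

\subsection{Notations}

Let $\beta:=(n-1)/20$. For $\ba\in\R^n$, let $\psi(\ba)\in\R^2$ consist of the mean and the standard deviation (with denominator $n-1$) of the entries of $\ba$. The mean is linear and the standard deviation is a seminorm, so
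\begin{equation}
\|\psi(\ba)-\psi(\bb)\|_2\le\|\psi(\ba-\bb)\|_2\le\frac{\|\ba-\bb\|_2}{\sqrt{n-1}}\le\sqrt2\,\|\ba-\bb\|_\infty.\label{eq:lip}
\end{equation}
A \emph{random swap} of two lists of length $n$ draws independent uniform signs $\sigma_1,\ldots,\sigma_n$, and exchanges the $i$th entries of the lists whenever $\sigma_i=-1$.

By (A3), $\G$ is parameterized by a subset of a separable metric space, on which $\hat m,\hat s$ and (by dominated convergence) $m,s$ are continuous. All suprema over $\G$ therefore reduce to countable ones.

\subsection{Bound for one function}

\begin{lem}[Random swaps]\label{lem:swap}
If $(\bb,\bb')$ is a random swap of fixed $\ba,\ba'\in[-1,1]^n$, then
\[
\E\exp\left(\beta\|\psi(\bb)-\psi(\bb')\|_2^2\right)\le5.
\]
\end{lem}

\begin{proof}
Subtract from all $2n$ entries their average, which leaves $\psi(\bb)-\psi(\bb')$ unchanged. We still have $|a_i-a_i'|\le2$ and $\omega:=\frac1n\sum_i(a_i^2+a_i'^2)\le2$, and may assume $\omega>0$. Now $\bb$ and $\bb'$ have opposite means $h$ and $-h$. Let $p,p'$ be their standard deviations with denominator $n$. Then
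\[
h=\frac1{2n}\sum_i\sigma_i(a_i-a_i'),\qquad
p^2-p'^2=\frac1n\sum_i\sigma_i(a_i^2-a_i'^2),\qquad
\omega=p^2+p'^2+2h^2.
\]
Since $p^2+p'^2\le(p+p')^2$ and $(p-p')^2\le\omega$, the last identity gives $(p-p')^2\omega\le(p^2-p'^2)^2+2h^2\omega$. Hence
\[
(n-1)\|\psi(\bb)-\psi(\bb')\|_2^2\le4nh^2+n(p-p')^2\le6nh^2+\frac{n(p^2-p'^2)^2}{\omega}=\Big\|\sum_i\sigma_i\bw_i\Big\|_2^2,
\]
where $\bw_i:=\frac{a_i-a_i'}{\sqrt n}\left(\sqrt{3/2},\,\frac{a_i+a_i'}{\sqrt\omega}\right)\in\R^2$. From $3/2\le4/\omega$ and $(a_i-a_i')^2\le4$,
\[
\sum_i\|\bw_i\|_2^2\le\frac{4}{n\omega}\sum_i\left[(a_i-a_i')^2+(a_i+a_i')^2\right]=8.
\]
Take an independent $\bxi\sim\mathcal{N}(\mathbf{0},I_2)$. Using $\cosh y\le e^{y^2/2}$ to average over the signs,
\[
\E e^{\|\sum_i\sigma_i\bw_i\|_2^2/20}
=\E e^{\sum_i\sigma_i\bxi^\top\bw_i/\sqrt{10}}
\le\E e^{\sum_i(\bxi^\top\bw_i)^2/20}
\le\E e^{2\|\bxi\|_2^2/5}=5.\qedhere
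\]
\end{proof}

\subsection{Uniform bound by counting}

\textbf{Second sample:} Draw an independent copy $(\bx_i',\by_i')_{i=1}^n$ of the sample, with estimates $\hat m',\hat s'$, and write $\E'$ for the expectation over it. Let $Z$ be the supremum in Proposition~\ref{prop:dev}, and let $Z'$ be the same supremum with $(\hat m',\hat s')$ in place of $(m,s)$. We have $\E'\hat m'=m$ and $\E'\hat s'^2=s^2$, hence $\E'\hat s'\le s$. Expanding the squares shows that $Z\le\E'Z'$, so $\E e^{\beta Z}\le\E e^{\beta Z'}$ by Jensen's inequality. A random swap of the two samples preserves the law of $Z'$. We may therefore fix the $2n$ observations, and bound the expectation $\E_\sigma e^{\beta Z'}$ over the swap.

If $D=0$, all functions in $\F_1$ coincide, and invertibility of $\bSigma$ forces $J=1$. Then $\G$ is a single function up to sign, so Lemma~\ref{lem:swap} gives $\E_\sigma e^{\beta Z'}\le5$, and Markov's inequality concludes. Assume from now on that $1\le D\le n$, and set $q:=\lceil n/D\rceil\le2n/D$.

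\textbf{Rounding:} At the $4n$ points $\bx_i,\by_i,\bx_i',\by_i'$, round each function of $\F_1$ up to the grid $\{-B+2B\ell/q\}_{\ell=0}^q$. The result is determined by which of the at most $4nq$ pairs (point, grid value below $B$) lie in its subgraph. By Lemma~\ref{lem:sauer}, there are at most $(4enq/D)^D$ possible results. Each coordinate of $\bz$ moves by the difference of two numbers in $[0,2B/q]$. So $\bz$ moves by at most $R/q$ in norm, and its norm remains at most $R$.

Next, replace $\bu$ by a nearest point of a maximal $1/q$-separated subset of the unit sphere. This moves $\bu$ by at most $1/q$. The subset has at most $(1+2q)^J$ points, since the open balls of radius $1/(2q)$ around them are disjoint and lie in a ball of radius $1+1/(2q)$. Altogether, the $2n$ values of any $f\in\G$ are within $2/q$, in sup norm, of one of $N$ fixed vectors in $[-1,1]^{2n}$, where
\[
N\le(1+2q)^J(4enq/D)^{JD}\le\left(40e\,(n/D)^3\right)^{JD}.
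\]

\textbf{Union bound:} Whatever the swap, \eqref{eq:lip} shows that this approximation changes the distance between $(\hat m,\hat s)$ and $(\hat m',\hat s')$ by at most $4\sqrt2/q$, and that the distance is at most $2\sqrt2$ both before and after. Its square thus changes by at most $32/q$. Bounding the maximum over the $N$ vectors by a sum, and applying Lemma~\ref{lem:swap} to each,
\[
\E_\sigma e^{\beta Z'}\le5Ne^{32\beta/q}\le5Ne^{1.6D}\le5\,(9n/D)^{3JD},
\]
because $40e^{2.6}<9^3$. The same bound holds for $\E e^{\beta Z}$. Its right-hand side equals $\delta e^{\beta\eps_n^2}$, so Markov's inequality gives $\mathbb{P}(Z>\eps_n^2)\le\delta$. \qed

\section{Proof of the faster rate\label{sec:fast}}

This section proves \eqref{eq:fast}, and is not needed for Theorem~\ref{thm:main}. Work on the event of Proposition~\ref{prop:dev}. By \eqref{eq:lower}, $-\Delta\le\kappa^2g+2\kappa^{3/2}\eps_n$. For the other direction, $y:=\eps_n/s\le1/2$, so $s^2/\hat s^2\le(1-y)^{-2}\le1+6y$. Hence $s^2\Delta\le\hat m^2-m^2+6y\le8\eps_n/s$, and $\Delta\le8\kappa^{3/2}\eps_n$. The claim follows from \eqref{eq:rayleigh}. \qed

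\section{External lemma}

\begin{lem}[\citealp{Sau72}; see also \citealp{Ant99}, Theorems~3.6 and 3.7]\label{lem:sauer}
Let $1\le D\le M$. A family of sets that shatters no set of size $D+1$ cuts out at most $\sum_{i=0}^D\binom Mi\le(eM/D)^D$ distinct subsets from any set of at most $M$ points.
\end{lem}

\end{document}
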